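# THE MINIMAX COMPUTING BUDGET FOR LARGE-SCALE INDIFFERENCE-ZONE SELECTION OF THE PARETO SET UNDER BERNOULLI DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, with its leading constant, the worst-case budget for selecting the Pareto set when each design and performance measure pair is sampled separately and the observations are Bernoulli. There are $h$ designs, $2\le v\le h$ measures, at most $p\ge2$ Pareto designs and a known indifference zone $\varepsilon\le 1/10$. Let $\kappa(g)\approx2g^2$ be the least Kullback-Leibler divergence between Bernoulli laws whose means differ by $g$. (i) The least budget that guarantees a probability of false selection of at most $\delta$ is

$$(1+o(1))\,h\max\left\{\frac{v\log(p/\delta)}{\kappa(2\varepsilon)},\ \frac{\log(1/\delta)}{\kappa(\varepsilon)}\right\}.$$

This holds when $\delta$ is bounded away from one, $p=o(h)$, $\log\log(3v)=o(\log(p/\delta))$ and $\log p=o(v\log(1/\varepsilon)+\log(1/\delta))$. (ii) This budget is attained by a sequential procedure that needs neither the means nor the size of the Pareto set. Consequences include a zero-one threshold for correct selection and the minimax large deviation rate as $h/p\to\infty$.

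## 1 INTRODUCTION

Ranking and selection (R&S) chooses among finitely many designs whose performance is observed with noise. The indifference zone (IZ) approach guarantees a correct selection whenever the relevant means are sufficiently far apart (Bechhofer 1954). Optimal computing budget allocation divides a fixed budget so as to reduce the probability of false selection (PFS) (Chen et al. 2000; Glynn and Juneja 2004). Large-scale R&S asks how the budget must grow with the number of designs (Hong et al. 2022). In multi-objective R&S (MORS), the target is the Pareto set (see Hunter et al. 2019 for a review).

Bayesian MORS procedures sample by looking ahead (Branke and Zhang 2015). Frequentist allocation rules mostly maximize the decay rate of PFS, or a bound on it, over static allocations computed from the true means (Li et al. 2017; Feldman and Hunter 2018; Applegate et al. 2020). Our starting point is Zhao et al. (2022), who allocate Bernoulli observations to individual design and measure pairs. They propose the heuristic MOCBA-B and leave open its convergence rate and the choice of statistics that should guide it.

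Behind these questions lies a basic one: how large a budget does the best possible procedure need when the means are unknown? Static rates do not answer it. They cannot in general be attained by learning the means, even with one objective (Degenne 2023; Goldberger 2026). They also ignore the number of ways in which an error can occur, which matters when there are many designs and measures.

Three lines of work give partial answers.

- Bandit algorithms for the Pareto set usually observe all measures together. Their finite-sample guarantees contain a factor $\log(hv/\delta)$ and do not have sharp constants (Auer et al. 2016; Kone et al. 2024). Sharp results concern the expected sample size on a fixed instance as $\delta\to0$ (Crepon et al. 2024).
- With noisy comparisons of single coordinates, Groz et al. (2020) prove bounds that include $O(hv\log(vp/\delta))$ and $\Omega(hv\log p)$. Shan et al. (2026) also study comparisons on individual objectives.
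- Sharp constants are known for scalar problems. Wang et al. (2024) and Gu et al. (2025) find the constant for deciding whether many noisy bits contain at least $p$ ones. Hassidim et al. (2020) select an $\varepsilon$-best design with about $h\log(1/\delta)/(2\varepsilon^2)$ samples when $h$ is large, and match this by a lower bound for elimination algorithms.

To our knowledge, no sharp minimax constant has been published for IZ selection of the Pareto set. We make two contributions. (i) Under the growth conditions in the abstract, Theorem 1 gives the minimax budget over all sequential procedures up to a factor $1+o(1)$. (ii) We construct a procedure that attains it and prove a finite-budget bound on its PFS. The procedure spends almost the whole budget equally. An arbitrarily small remaining share, spent adaptively on individual measures, removes both $h$ and $v$ from the logarithm. Static allocation cannot remove either, and allocation to whole designs cannot remove $v$.

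Section 2 states the problem. Section 3 proves the lower bounds and derives the minimax budget. Section 4 gives the procedure and its analysis. Section 5 compares it with other allocation rules, and Section 6 concludes.

## 2 PROBLEM STATEMENT

The designs form the set $S=\{1,\dots,h\}$ and the measures form $\mathcal V=\{1,\dots,v\}$. Smaller means are better. A pair $(k,j)\in S\times\mathcal V$ is called an *entry*. We use the following notation:

- $q_{kj}\in[0,1]$: the mean of entry $(k,j)$, with $q_k=(q_{k1},\dots,q_{kv})$;
- $S_p$: the Pareto set, consisting of the designs $i$ for which no $l$ has $q_l\le q_i$ and $q_l\ne q_i$;
- $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$;
- $\kappa(g)=\min_{0\le x\le1-g}\mathrm{kl}(x+g,x)$.

Vector inequalities hold in every component. Adding a scalar to a vector adds it to every component. Logarithms are natural.

A *procedure with budget $N$* samples one entry at a time and then outputs a set $\hat S_p$. Its choices may be adaptive and randomized, but it takes at most $N$ samples on every sample path. Its PFS is $\Pr(\hat S_p\ne S_p)$.

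**Definition 1** (Indifference Zone): The matrix $q$ is *$\varepsilon$-separated* if the following two conditions hold.

1. For every $i\in S_p$ and $l\ne i$, some measure $j$ has $q_{ij}\le q_{lj}-\varepsilon$.
2. For every $k\notin S_p$, some design $l$ has $q_l\le q_k-\varepsilon$.

By iterating condition 2, we can take $l$ in $S_p$. We fix one such Pareto design for each $k\notin S_p$ and denote it by $r_k$.

**Assumption 1** Each sample of entry $(k,j)$ is a fresh, independent Bernoulli variable with mean $q_{kj}$.

**Assumption 2** We have $2\le v\le h$, and $q$ is $\varepsilon$-separated for a known $\varepsilon\in(0,1/10]$.

For $2\le p\le h$, let $\mathcal Q$ be the class of $\varepsilon$-separated matrices with $|S_p|\le p$. Let $PFS^*(N)$ be the infimum, over procedures with budget $N$, of the worst-case PFS on $\mathcal Q$. The *minimax budget* $N^*$ is the least $N$ for which some procedure has PFS at most $\delta$ throughout $\mathcal Q$.

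**Remark 1** Dominated designs may be tied with each other and may form arbitrarily large antichains. Pareto designs are at least $\varepsilon$ apart in the maximum norm, so $|S_p|\le(1+1/\varepsilon)^v$. A lower bound that grows with $p$ therefore needs some restriction on $p$.

## 3 ASYMPTOTICALLY OPTIMAL COMPUTING BUDGET

### 3.1 The Information Constant

We use Theorem 1 of Hoeffding (1963) in the following form. If $\bar X$ is the average of $n$ independent variables in $[0,1]$, not necessarily identically distributed, then

$$\Pr(\bar X\ge\mathbb E\bar X+g)\le e^{-n\kappa(g)}\le e^{-2ng^2}.\tag{1}$$

The lower tail obeys the same bound.

**Lemma 1** Let $0<g\le1/5$.

(a) We have $2g^2\le\kappa(g)\le2g^2/(1-g^2)$. A minimizer $x$ in the definition of $\kappa(g)$ satisfies $[x,x+g]\subseteq[1/5,4/5]$.

(b) For $0\le t<1$, we have $\kappa((1-t)g)\ge(1-4t)\kappa(g)$.

(c) Let $[x,x+g]\subseteq[1/5,4/5]$. For a stream of samples with mean $x+g$, let $\ell(t)$ be the likelihood ratio of mean $x$ to mean $x+g$ after $t$ samples. For $n,\rho>0$, with probability at least $1-\rho^2$,

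$$\log\ell(t)\ge-n\,\mathrm{kl}(x+g,x)-4g\sqrt n/\rho\quad\text{for all }t\le n.\tag{2}$$

*Proof.* Taylor's theorem gives $\mathrm{kl}(x+g,x)=g^2/(2\xi(1-\xi))$ for some $\xi\in[x,x+g]$. This gives the lower bound in (a), and taking $x=(1-g)/2$ gives the upper bound. A minimizer must then have $|\xi-1/2|\le g/2$, so $1/2-3g/2\le x\le1/2+g/2$. This proves (a).

On $[1/5,4/5]$, the derivative of $\operatorname{logit}a=\log(a/(1-a))$ is at most $25/4$. Let $x$ be a minimizer for $(1-t)g$. The bounds just obtained show that $[x,x+g]\subseteq[1/5,4/5]$. Since $\partial_a\mathrm{kl}(a,x)=\operatorname{logit}a-\operatorname{logit}x$,

$$\kappa(g)\le\mathrm{kl}(x+g,x)\le\kappa((1-t)g)+\tfrac{25}4tg^2.$$

Now (b) follows from $\kappa(g)\ge2g^2$.

The increments of $\log\ell(t)$ have mean $-\mathrm{kl}(x+g,x)$ and variance at most $(25g/4)^2/4\le16g^2$. Kolmogorov's maximal inequality gives (c). □

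We call a stream *regular* if it satisfies (2). Part (a) also gives

$$8\varepsilon^2\le\kappa(2\varepsilon)<10\varepsilon^2\le5\kappa(\varepsilon).\tag{3}$$

### 3.2 Lower Bounds for the Probability of False Selection

A Pareto design can be overlooked in two ways. It can differ from a dominated design by $2\varepsilon$ in one measure, or by $\varepsilon$ in all measures. Each way yields a lower bound. Both proofs use the change-of-measure technique of Mannor and Tsitsiklis (2004).

For the first bound we hide exceptional entries in mutually incomparable groups, as Groz et al. (2020) do for comparisons. Choose integers $m,M\ge1$ and $d\ge0$ with $m\le p/2$, $m\le M^d$ and $2d\le v$. Give $m$ groups distinct labels $a\in\{0,\dots,M-1\}^d$. Let $x^*$ be a minimizer for $\kappa(2\varepsilon)$, and define $c_a\in\mathbb R^v$ by

$$c_{a,2t-1}=\tfrac12+3\varepsilon a_t,\qquad c_{a,2t}=\tfrac12-3\varepsilon a_t\quad(1\le t\le d),\qquad c_{aj}=x^*+\varepsilon\quad(j>2d).$$

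We require $c_a\pm\varepsilon\in[0,1]^v$. Group $a$ has one *leader* with mean $c_a$ and $\lfloor h/m\rfloor-1$ *followers* with mean $c_a+\varepsilon$. Any designs left over receive the follower mean of the first group and are never altered.

Fix a nonempty set $\mathcal V'$ of measures on which $c_{aj}\pm\varepsilon\in[1/5,4/5]$ for all $a$. Each group has $w=(\lfloor h/m\rfloor-1)|\mathcal V'|$ follower entries on these measures, which we call *eligible*. *Planting* an eligible entry lowers its mean by $2\varepsilon$. Put

$$K=\max_{a,\ j\in\mathcal V'}\mathrm{kl}(c_{aj}+\varepsilon,\ c_{aj}-\varepsilon).$$

If at most one entry per group is planted, the matrix lies in $\mathcal Q$. Indeed, for $a\ne b$ some $j$ has $c_{aj}\le c_{bj}-3\varepsilon$, and on that measure every design of group $a$ beats every design of group $b$ by at least $\varepsilon$. Within a group, the leader beats the unaltered followers by $\varepsilon$ on all measures. A planted follower beats the rest of its group by at least $\varepsilon$ on the planted measure, and loses to the leader by $\varepsilon$ on any other. Thus $S_p$ consists of the leaders and the planted followers, and $|S_p|\le2m\le p$.

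**Proposition 1** Suppose a procedure with budget $N$ has PFS at most $\delta$ on $\mathcal Q$. Let $0<\rho<1/3$ and $n=N/((1-3\rho)mw)$. Then

$$\delta\ge(1-2\rho-\delta)\,\rho^3m\exp\left(-nK-8\varepsilon\sqrt n/\rho\right).\tag{4}$$

*Proof.* Independently in each group, with probability $\rho^2$, plant a uniformly chosen eligible entry. Let $W$ be the set of planted groups. Let $\hat W$ be the set of groups in which the output contains a follower. Then $\Pr(\hat W\ne W)\le\delta$.

Let $\ell_e$ be the likelihood ratio, planted to unplanted, of the samples taken from entry $e$. The prior and the likelihood both factor over groups. Given the history, the groups are therefore independent, and the odds that group $a$ is planted are

$$O_a=\frac{\rho^2}{1-\rho^2}\cdot\frac1w\sum_{e\text{ eligible in }a}\ell_e.$$

Considering the alternatives $W=\hat W\cup\{a\}$ gives

$$\Pr(W\ne\hat W\mid\text{history})\ge\Pr(W=\hat W\mid\text{history})\sum_{a\notin\hat W}O_a.$$

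Splitting according to whether $W=\hat W$, we obtain for every $A>0$

$$\Pr\Big(\sum_{a\notin W}O_a\ge A\Big)\le\delta+\frac\delta A.\tag{5}$$

Generate in advance, for each eligible entry, the stream that it uses if it is not planted. By Lemma 1(c) and Markov's inequality, with probability at least $1-2\rho$, at most $\rho mw$ of these streams are irregular and at most $\rho m$ groups are planted. The budget allows at most $(1-3\rho)mw$ entries to receive more than $n$ samples.

On this event, at least $\rho mw$ eligible entries lie in unplanted groups, have regular streams and receive at most $n$ samples. Hence

$$\sum_{a\notin W}O_a\ge\rho^3m\exp(-nK-8\varepsilon\sqrt n/\rho).$$

Taking the right side as $A$ in (5) proves (4). □

**Proposition 2** Suppose a procedure with budget $N$ has PFS at most $\delta$ on $\mathcal Q$. Let $0<\rho\le1/4$, $h\ge4/\rho$ and $n=N/((1-\rho)h)$. Then

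$$\delta\ge\frac\rho2\exp\left(-n\kappa(\varepsilon)-4\varepsilon\sqrt n/\rho\right).\tag{6}$$

*Proof.* Let $x$ be a minimizer for $\kappa(\varepsilon)$. Run the procedure on the matrix whose entries all equal $x+\varepsilon$. This matrix is outside $\mathcal Q$, but the budget constraint still applies. The samples of each design, over all its measures, can be drawn from a single stream.

At most $(1-\rho)h$ designs receive more than $n$ samples, and the output equals $\{k\}$ for at most one $k$. Let $D_k$ be the event that design $k$ receives at most $n$ samples, its stream is regular, and the output is not $\{k\}$. Averaging over $k$ shows that some $k$ has $\Pr(D_k)\ge\rho-\rho^2-1/h\ge\rho/2$.

Now lower all means of design $k$ to $x$. The new matrix is in $\mathcal Q$ and has Pareto set $\{k\}$, so $D_k$ is a false selection. Bounding the likelihood ratio on $D_k$ by (2) gives (6). □

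### 3.3 The Minimax Budget and Decay Rate

The next proposition shows that, to first order, there is no further obstruction. It is proved in Section 4.

**Proposition 3** For every $\gamma\in(0,1)$ there are a constant $C=C(\gamma)$ and a procedure with budget $N$, using only $h,v,N,\varepsilon,\gamma$, with the following property. Under Assumptions 1 and 2, if $|S_p|\le h/C$ and $N\ge Chv\varepsilon^{-2}\log\log(3v)$, then

$$PFS\le|S_p|\exp\left(-(1-\gamma)\frac{\kappa(2\varepsilon)N}{hv}\right)+\exp\left(-(1-\gamma)\frac{\kappa(\varepsilon)N}h\right).\tag{7}$$

**Theorem 1** Consider any sequence of parameters $(h,v,p,\varepsilon,\delta)$ with $2\le v\le h$, $2\le p\le h$, $0<\varepsilon\le1/10$ and $0<\delta\le\bar\delta$, where $\bar\delta<1$ is fixed. Suppose that

$$p=o(h),\qquad\log\log(3v)=o\big(\log(p/\delta)\big),\qquad\log p=o\big(v\log(1/\varepsilon)+\log(1/\delta)\big).\tag{8}$$

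Then $N^*=(1+o(1))\Phi$, where

$$\Phi=h\max\left\{\frac{v\log(p/\delta)}{\kappa(2\varepsilon)},\ \frac{\log(1/\delta)}{\kappa(\varepsilon)}\right\}.$$

The upper bound does not need the third condition in (8).

*Proof.* Put $L=\log(p/\delta)$. By (8), $h\to\infty$ and $L\to\infty$.

*Upper bound.* Fix $\gamma\le1/3$ and let $N=\lceil(1+3\gamma)\Phi\rceil$. By (3) and (8), Proposition 3 eventually applies throughout $\mathcal Q$. Since $(1-\gamma)(1+3\gamma)\ge1+\gamma$, it gives

$$PFS\le\delta e^{-\gamma L}+\delta e^{-\gamma\kappa(\varepsilon)\Phi/h}.$$

We have $\kappa(\varepsilon)\Phi/h\ge2L/5$, so this bound is eventually below $\delta$.

*First term of the lower bound.* By the third condition in (8), every subsequence has a further subsequence of one of the following types. It suffices to treat each type.

1. If $\log p=o(\log(1/\delta))$, take $m=M=1$, $d=0$ and $\mathcal V'=\mathcal V$.
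2. If $\log p=o(v)$, take $m=\lfloor p/2\rfloor$, $M=2$, $d=\lceil\log_2m\rceil=o(v)$ and $\mathcal V'=\{j:j>2d\}$.
3. If $\varepsilon\to0$ and $\log p=o(v\log(1/\varepsilon))$, take $m=\lfloor p/2\rfloor$, $M=\lceil\varepsilon^{-1/2}\rceil$, $d=\lfloor v/2\rfloor$ and $\mathcal V'=\mathcal V$.

In the first two cases $K=\kappa(2\varepsilon)$. In the third, $M^d\ge\varepsilon^{-v/6}\ge m$ eventually, and all means tend uniformly to $1/2$. In every case the construction is eventually valid, and

$$K\sim\kappa(2\varepsilon),\qquad mw\sim hv,\qquad\log(m/\delta)\sim L.$$

Fix $\rho<(1-\bar\delta)/3$. Since $K\ge8\varepsilon^2$, (4) implies

$$nK+3\sqrt{nK}/\rho\ge\log(\rho^4m/\delta).$$

Thus $nK\ge(1-o(1))L$, which gives $N^*\ge(1-3\rho-o(1))hvL/\kappa(2\varepsilon)$.

*Second term of the lower bound.* We need this only along subsequences on which it is the larger term. There $\log(1/\delta)\ge2L/5\to\infty$. The same calculation applied to (6) gives $N^*\ge(1-\rho-o(1))h\log(1/\delta)/\kappa(\varepsilon)$.

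Letting $\gamma$ and $\rho$ tend to zero completes the proof. □

For fixed $v$, the second condition in (8) says only that $p/\delta\to\infty$. By (3), the first term of $\Phi$ is always the larger when $v\ge5$. As $\varepsilon\to0$,

$$\Phi\sim\frac h{8\varepsilon^2}\max\{v\log(p/\delta),\ 4\log(1/\delta)\}.$$

With two or three measures, the harder of the two configurations therefore changes as the required confidence rises.

**Corollary 1** (Zero-One Threshold) Suppose the hypotheses of Theorem 1 hold with $\delta=1/2$. Put $N_c=hv\log p/\kappa(2\varepsilon)$ and fix $\gamma>0$. Then $PFS^*(N)\to1$ if $N\le(1-\gamma)N_c$, and $PFS^*(N)\to0$ if $N\ge(1+\gamma)N_c$.

*Proof.* The hypotheses force $p\to\infty$, and they hold for every fixed $\delta\in(0,1)$. For each such $\delta$, Theorem 1 gives $N^*\sim N_c$. □

**Corollary 2** (Minimax Decay Rate) For every $\gamma\in(0,1)$ there is a constant $C'$ with the following property. Fix $p\ge2$, $h\ge C'p$, $2\le v\le h$ and $\varepsilon\le1/10$. As $N\to\infty$, every limit point of $-N^{-1}\log PFS^*(N)$ lies between $1-\gamma$ and $1+\gamma$ times

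$$\min\left\{\frac{\kappa(2\varepsilon)}{hv},\ \frac{\kappa(\varepsilon)}h\right\}.$$

*Proof.* The lower estimate follows from (7). For the upper estimate, use (4) with $m=1$, $d=0$ and $w=(h-1)v$, together with (6). Take $\rho$ small and then $C'$ large. □

## 4 SEQUENTIAL SELECTION PROCEDURE

### 4.1 Searching for a Reference Design

A design is discarded by checking it against a reference design that appears to dominate it. If the same samples choose the reference and perform the check, a union bound over the possible choices adds $\log\min\{p,v\}$ to $\log(p/\delta)$. This can double the budget. We therefore choose the reference with separate samples, whose number must be of lower order.

This search is a real-valued relative of evaluating a disjunction of $m$ conjunctions with noisy queries. The bound of Kenyon and King (1994) gives order $\log m$ queries per variable for that problem, which is too many here. The routine below uses the greedy cover, charging each element according to the size of the block that covers it, in the spirit of Chvátal (1979).

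**Lemma 2** There are absolute constants $C_0,\Lambda_0$ with the following property. Let $x\in[0,1]^v$ be an unknown vector of Bernoulli means and let $\tau_1,\dots,\tau_m\in\mathbb R^v$ be known. Let $0<\theta\le1$ and $\Lambda\ge\Lambda_0$. A routine SEARCH takes at most $C_0v\theta^{-2}\log\Lambda$ samples and returns an index or nothing. If $m,v\le e^\Lambda$, then with probability at least $1-1/\Lambda$ both of the following hold:

(a) any returned index $l$ satisfies $\tau_l\le x+\theta$;

(b) if some $l$ satisfies $\tau_l\le x$, then an index is returned.

*Proof.* Put $u=\theta/7$. We use three independent sample means of each $x_j$:

- a crude mean $a_j$, from $\lceil u^{-2}\rceil$ samples;
- a rough mean $z_j$, from $\lceil7u^{-2}\log\Lambda\rceil$ samples;
- a fine mean $y_j$, from $\lceil u^{-2}\Lambda\rceil$ samples.

All crude and rough means are drawn. Fine means are drawn only on request, and the routine returns nothing if it would need more than $4v/\Lambda$ of them. This gives the sample bound. We analyze the routine without this cap and show that the cap is unlikely to bind.

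Regard all the means as generated in advance. By (1), except with probability $4e^{-\Lambda}$,

$$|a_j-x_j|\le u\Lambda\quad\text{and}\quad|y_j-x_j|\le u\quad\text{for all }j.$$

Condition on values of the $a_j$ and $y_j$ with this property. For each $j$ we also have $\Pr(|z_j-x_j|>u)\le\Lambda^{-12}$. Call $l$ *good* if $\tau_l\le x$.

*Step 0: discretize.* Delete $l$ if $\tau_{lj}>a_j+u\Lambda$ for some $j$. For the other indices, put

$$s_{lj}=u\left\lfloor\max\{\tau_{lj},\ a_j-u\Lambda\}/u\right\rfloor.$$

Then $\tau_l\le s_l+u$. A good index survives and has $s_l\le x$.

The *elements* of $l$ are the $v$ pairs $(j,s_{lj})$. At most $3v\Lambda$ distinct elements occur. The *excess* of an element $(j,s)$ is $s-x_j$. Call an element *high* if its excess exceeds $2u$.

*Step 1: remove indices with many high elements.* Select each $j$ independently with probability $\Lambda^{-3}$ and request $y_j$. Delete $l$ if $s_{lj}>y_j+u$ for a selected $j$.

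No good index is deleted. An index with more than $\Lambda^5$ high elements survives with probability at most $e^{-\Lambda^2}$. By Markov's inequality, more than $v/\Lambda$ requests are made with probability at most $\Lambda^{-2}$. Condition on a selection for which there are at most $v/\Lambda$ requests and every survivor has at most $\Lambda^5$ high elements. From now on we consider only the elements of these survivors.

*Step 2: form a greedy cover.* Repeatedly choose a survivor with the most uncovered elements, and make those elements a new block. Let $b(e)$ be the size of the block containing $e$.

Block sizes do not increase. Just before the first block of size at most $b$ is formed, the uncovered elements are exactly those with $b(e)\le b$. The greedy choice therefore gives, for every $b>0$:

$$\text{each survivor has at most }b\text{ elements with }b(e)\le b.\tag{9}$$

Each block lies within one survivor, so it has at most $\Lambda^5$ high elements. The block sizes sum to at most $3v\Lambda$. Hence

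$$\sum_{e\text{ high}}b(e)\le3v\Lambda^6.\tag{10}$$

The blocks do not depend on the rough means.

*Step 3: flag elements.* Flag $e=(j,s)$ if $s>z_j+3u$. If $e$ is flagged and $b(e)\le\Lambda^{10}$, delete all indices containing it. If $e$ is flagged and $b(e)>\Lambda^{10}$, request $y_j$, and delete those indices if $s>y_j+u$.

An element that is not high is flagged only when $z_j<x_j-u$. By (9), a fixed good index is deleted with probability at most $\Lambda^{10}\Lambda^{-12}=\Lambda^{-2}$. By (10), the expected number of fine means requested is at most $3v\Lambda^{-4}+v\Lambda^{-12}\le v\Lambda^{-3}$. This number exceeds $v/\Lambda$ with probability at most $\Lambda^{-2}$.

Call an element *hidden* if its excess exceeds $4u$ and it is not flagged. This requires $z_j>x_j+u$. By (10), $\mathbb E\sum_{e\text{ hidden}}b(e)\le3v\Lambda^{-6}$. Thus, except with probability $\Lambda^{-2}$,

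$$\sum_{e\text{ hidden}}b(e)\le v/\Lambda.\tag{11}$$

In an index that remains after Step 3, every element with excess above $4u$ is hidden.

*Step 4: scan.* Take any remaining index. Examine its elements with $b(e)\le v/\Lambda$ in nondecreasing order of $b(e)$, requesting their fine means. If an element $(j,s)$ has $s>y_j+5u$, delete all indices containing it and repeat Step 4. If the scan finishes, return the index. If no index remains, return nothing.

An element $e$ that interrupts a scan has excess above $4u$, so it is hidden. It interrupts at most one scan, and by (9) that scan makes at most $b(e)$ requests. By (11), the interrupted scans make at most $v/\Lambda$ requests in total. By (9), the final scan makes at most $v/\Lambda$ requests. Together with Steps 1 and 3, this stays within the cap.

A good index is never deleted in Step 4, which proves (b). In a returned index, the examined elements have excess at most $6u$. The others have $b(e)>v/\Lambda$, so by (11) they are not hidden and have excess at most $4u$. Hence $\tau_l\le s_l+u\le x+7u$, which proves (a).

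The exceptional probabilities sum to at most $4e^{-\Lambda}+e^{\Lambda-\Lambda^2}+4\Lambda^{-2}$. This is at most $1/\Lambda$ when $\Lambda_0$ is large enough. □

### 4.2 The Procedure

The procedure, called screen-and-confirm (SAC), keeps the designs in a priority queue and builds a set $R$ of accepted designs. Processing designs in the order of a monotone score is the presorting idea of Chomicki et al. (2003). A design passes through at most three stages:

- **Stage One**: Every entry receives the same number of samples.
- **Stage Two**: SEARCH proposes a reference in $R$. The Stage One samples are used to check it, and a few doubtful measures are sampled again.
- **Stage Three**: A design that has not been discarded is sampled at increasing levels of confidence. It returns to the queue after each level, so that a design dominating it can be accepted first.

Set $\rho=\min\{\gamma/11,\ 1/(2C_0)\}$ and

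$$n=\left\lfloor\frac{(1-\rho)N}{hv}\right\rfloor,\qquad\lambda=n\varepsilon^2,\qquad\theta=\rho\varepsilon,\qquad\Lambda=e^{\rho^4\lambda},\qquad H=\sqrt\Lambda,$$

$$n_t=\left\lceil\theta^{-2}(5t\lambda+\log v)\right\rceil,\qquad t^*=\left\lceil1+\frac{\log h}\lambda\right\rceil,\qquad v_0=\min\{v,5\}.$$

For a vector $x$, let $\mu(x)$ be the average of its first $v_0$ components. Let $\bar X_{kj}$ be the mean of the $n$ Stage One samples of entry $(k,j)$. Each entry also has a second, independent stream. Let $Y^t_{kj}$ be the mean of the first $n_t$ samples of that stream, and write $Y_k=Y_k^{t^*}$. Every call to SEARCH uses fresh samples.

To *promote* design $k$ to level $t$, draw the samples still needed for $Y_k^t$ and return $k$ to the queue with key $\mu(Y_k^t)$.

**Algorithm 1** SAC procedure

**Input** $N,\varepsilon,\gamma$.

1. Sample every entry $n$ times. Put each design $k$ in the queue at level 0 with key $\mu(\bar X_k)-\varepsilon+3\theta$. Set $R=\emptyset$.
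2. While the queue is nonempty, remove a design $k$ with the smallest key, breaking ties by index. Let $t$ be its level.
   - **If $t=0$:** Run SEARCH on $x=q_k$ with parameters $\theta,\Lambda$ and thresholds $\tau_l=Y_l+\varepsilon-\theta$ for $l\in R$. If it returns $l$, form $J=\{j:\bar X_{kj}<Y_{lj}+\varepsilon-3\theta\}$. If also $|J|\le v/H$, draw $Y^1_{kj}$ for $j\in J$, and discard $k$ if $Y^1_{kj}>Y_{lj}$ for all $j\in J$. If $k$ has not been discarded, promote it to level 1.
   - **If $t\ge1$:** Discard $k$ if some $l\in R$ has $Y_l<Y_k^t$. Otherwise promote $k$ to level $t+1$ if $t<t^*$, and add it to $R$ if $t=t^*$.

**Output** $R$. If the budget would be exceeded, stop and output the current $R$.

**Remark 2** The initial key uses at most five measures. By (3), five are enough to order the designs at the required confidence. The other Stage One means of a design are then independent of the reference proposed for it.

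### 4.3 Analysis

*Proof of Proposition 3.* We analyze the run without the budget cap. We show that, outside events of small probability, it outputs $S_p$ and uses at most $N$ samples.

Write $P=|S_p|$. The constant $C$ is taken large in terms of $\rho$. Then $h\ge C$, $n\ge(1-2\rho)N/(hv)$ and $\lambda\ge(C/2)\log\log(3v)$. We may assume that $\log P\le10\lambda$, since otherwise the right side of (7) exceeds one by (3). For large $C$ we then have $\Lambda\ge\max\{\Lambda_0,\log P,\log v\}$. Note also that $\theta<\varepsilon/10$.

*Step 1: three likely events.* Call $Y_k^t$ *accurate* if it is within $\theta$ of $q_k$ in every component. By (1), it is inaccurate with probability at most $2ve^{-2n_t\theta^2}\le e^{-10t\lambda}$.

Let $G_1$ be the event that $Y_i^t$ is accurate for all $i\in S_p$ and $t\ge1$, and that $Y_k$ is accurate for all $k\in S$. Then

$$\Pr(G_1^c)\le2Pe^{-10\lambda}+he^{-10t^*\lambda}\le3Pe^{-10\lambda}.$$

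Let $G_2$ be the event that $\mu(\bar X_i)<\mu(q_i)+1.6\varepsilon$ for all $i\in S_p$. Since $v_0\ge2$, (1) gives $\Pr(G_2^c)\le Pe^{-10\lambda}$.

Suppose SEARCH returns $l$ for a design $i\in S_p$. Let $j(i)$ be the first measure with $q_{ij}\le q_{lj}-\varepsilon$. Let $G_3$ be the event that, for every such $i$,

$$\bar X_{i,j(i)}<q_{i,j(i)}+2\varepsilon-4\theta.$$

Until SEARCH returns for $i$, the run has used $\bar X_i$ only through its first $v_0$ components. Hence $j(i)$ is independent of $(\bar X_{ij})_{j>v_0}$. We use a union bound over $j\le v_0$, and condition on $j(i)$ when $j(i)>v_0$. This gives

$$\Pr(G_3^c)\le6Pe^{-n\kappa(2\varepsilon-4\theta)}.$$

Let $G=G_1\cap G_2\cap G_3$.

*Step 2: on $G$, no Pareto design is discarded.* Let $i\in S_p$. For each $l\in R$, a measure with $q_{ij}\le q_{lj}-\varepsilon$ has $Y^t_{ij}<Y_{lj}$ for all $t\ge1$. So $i$ is not discarded at a positive level.

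If SEARCH returns $l$ at level 0, then for $j=j(i)$,

$$\bar X_{ij}<q_{lj}+\varepsilon-4\theta\le Y_{lj}+\varepsilon-3\theta.$$

Thus $j\in J$ and $Y^1_{ij}<Y_{lj}$, so $i$ is not discarded at level 0 either.

*Step 3: on $G$, no dominated design is accepted.* Suppose $k\notin S_p$ is removed from the queue at level $t\ge1$ and $Y_k^t$ is accurate. Its key is at least $\mu(q_{r_k})+\varepsilon-\theta$. By $G_1$ and $G_2$, every key that $r_k$ ever has is less than

$$\mu(q_{r_k})+0.6\varepsilon+3\theta\le\mu(q_{r_k})+\varepsilon-\theta.$$

Therefore $r_k$ is no longer in the queue, and by Step 2 it is in $R$. Since $Y_{r_k}<Y_k^t$, design $k$ is discarded.

All estimates at level $t^*$ are accurate. It follows that $R\subseteq S_p$ throughout the run, and $R=S_p$ at its end.

*Step 4: few dominated designs are promoted.* We define three kinds of exceptional designs $k\notin S_p$:

- $k$ is *early* if $\mu(\bar X_{r_k})\ge\mu(q_{r_k})+\varepsilon-\theta$;
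- $k$ is *atypical* if $\mu(\bar X_k)\le\mu(q_k)-\theta$, or if more than $v/H$ measures have $\bar X_{kj}<q_{kj}-\theta$;
- $k$ is *missed* if its call to SEARCH is made with $|R|\le P$ and violates (a) or (b) of Lemma 2.

On $G$, a dominated design $k$ of none of these kinds is discarded at level 0. Its initial key exceeds $\mu(q_{r_k})+2\theta$, while every key of $r_k$ is below that number. So $r_k\in R$ when $k$ is removed. Since $\tau_{r_k}\le q_k$, SEARCH returns some $l$, and this $l$ satisfies

$$q_k\ge Y_l+\varepsilon-2\theta.\tag{12}$$

Every $j\in J$ then has $\bar X_{kj}<q_{kj}-\theta$, so $|J|\le v/H$. The last check needs one more condition, which we now add to the claim: if $Y_k^1$ is accurate, (12) gives $Y_k^1>Y_l$ and $k$ is discarded.

Combining this with Step 3, on $G$ a dominated design $k$ is promoted from level 0 only if it is exceptional or $Y_k^1$ is inaccurate. It is promoted from level $t\ge1$ only if $Y_k^t$ is inaccurate. We now count these cases.

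By (1) and Markov's inequality, more than $h/H$ designs are early with probability at most $He^{-nv_0\kappa(\varepsilon-\theta)}$.

The expected number of inaccurate estimates $Y_k^t$, over all $k$ and $t\ge1$, is at most $2he^{-10\lambda}$. This number exceeds $h/H$ with probability at most $2He^{-10\lambda}$. Each inaccurate estimate accounts for at most two promotions.

Designs are atypical independently, each with probability at most $(1+H)e^{-2\rho^2\lambda}\le1/\Lambda$. A design is missed with conditional probability at most $1/\Lambda$, given the history before its call. Put $B=\lceil h/H+40\rho^{-4}\rceil$. For each of these two kinds, the probability of at least $B$ such designs is at most

$$\binom hB\Lambda^{-B}\le(e/H)^B\le H^{-B/2}\le e^{-10\lambda}.$$

Outside these events, and on $G$, dominated designs are promoted at most $3h/H+2B$ times in total.

*Step 5: the budget suffices.* Stage One uses $hvn\le(1-\rho)N$ samples. The calls to SEARCH use at most

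$$C_0hv\theta^{-2}\log\Lambda=C_0\rho^2hvn\le\rho N/2.$$

A promotion costs at most $vn_1$ samples, because $n_{t+1}-n_t\le n_1$. The checks on the sets $J$ cost at most $hvn_1/H$ in total. A Pareto design uses at most $vn_{t^*}$ samples from its second streams. The second streams therefore supply at most

$$vPn_{t^*}+vn_1\left(6h/H+82\rho^{-4}\right)$$

samples. Since $v\le h$, we have $n_{t^*}\le\rho^{-2}n(11+6\lambda^{-1}\log h)$ and $n_1\le\rho^{-2}n(6+\lambda^{-1}\log v)$. Also,

$$P\log h=P\log P+P\log(h/P)\le10P\lambda+h.$$

Dividing by $hvn$, the cost of the second streams is at most

$$\rho^{-2}\left[\frac{71P}h+\frac6\lambda+\left(6+\frac{\log v}\lambda\right)\left(\frac6H+\frac{82}{\rho^4h}\right)\right].$$

This tends to zero uniformly as $C\to\infty$, because $P/h\le1/C$, $v\le h$ and $H\ge(\log(3v))^{\rho^4C/4}$. For large $C$ it is at most $\rho/2$, and the run uses at most $N$ samples.

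*Step 6: the total probability.* Adding the exceptional probabilities gives

$$PFS\le6Pe^{-n\kappa(2\varepsilon-4\theta)}+He^{-nv_0\kappa(\varepsilon-\theta)}+(4P+2H+2)e^{-10\lambda}.$$

Apply Lemma 1(b) and (3), treating $v_0=v$ and $v_0=5$ separately. We obtain

$$PFS\le15H\left(Pe^{-(1-8\rho)n\kappa(2\varepsilon)}+e^{-(1-8\rho)nv\kappa(\varepsilon)}\right).$$

For large $C$ we have $15H\le e^{\rho\lambda}$. Moreover, $\lambda\le n\kappa(2\varepsilon)$ and $\lambda\le nv\kappa(\varepsilon)$. Since $n\ge(1-2\rho)N/(hv)$ and $(1-9\rho)(1-2\rho)\ge1-\gamma$, (7) follows. □

## 5 COMPARISON WITH OTHER ALLOCATION RULES

We compare SAC analytically with two classes of procedures, each allowed an arbitrary selection rule.

- **Static allocation**: The sample size of every entry is fixed in advance, without knowledge of $q$. Equal allocation is an example.
- **Design-level allocation**: Sampling is sequential, but each replication observes all $v$ measures of one design and costs $v$ samples.

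The following bounds use the standard second-moment method.

**Proposition 4** Let $w=(h-1)v$. To have PFS at most $1/20$ on $\mathcal Q$, static allocation needs $N\ge w\log(w/64)/(50\varepsilon^2)$, and design-level allocation needs $N\ge w\log(v/32)/(50\varepsilon^2)$.

*Proof.* Use the construction of Section 3.2 with $m=1$, $d=0$ and $\mathcal V'=\mathcal V$. All probabilities below refer to the unplanted matrix. The likelihood ratio of one entry after $t$ samples has mean one and second moment at most $(1+25\varepsilon^2)^t$.

Let $Z$ be the likelihood ratio of a mixture of planted matrices, and let $\delta$ be the worst-case PFS. Selecting the leader alone is correct without a planted entry and wrong with one. Therefore

$$\delta\ge z\big(\Pr(Z\ge z)-\delta\big)\quad\text{for every }z>0.\tag{13}$$

Put $n=2N/w$, and suppose that the claimed bound fails.

For static allocation, at least $w/2$ eligible entries receive at most $n$ samples. Mix uniformly over them. Then $\operatorname{Var}Z\le2e^{25n\varepsilon^2}/w\le1/32$, so $\Pr(Z\ge1/2)\ge7/8$. By (13), $\delta\ge7/24$, a contradiction.

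For design-level allocation, mix uniformly over all eligible entries. For each follower, the average of its $v$ likelihood ratios is a martingale in its number of replications. Up to time $n$ its variance is at most $e^{25n\varepsilon^2}/v\le1/32$. By Kolmogorov's inequality, it falls below $1/2$ by time $n$ with probability at most $1/8$.

With probability at least $1/2$, this happens to at most a quarter of the followers. At least half of the followers receive at most $n$ replications. Thus $\Pr(Z\ge1/8)\ge1/2$, and (13) gives $\delta\ge1/18$, again a contradiction. □

Under the hypotheses of Theorem 1 with $\delta\le1/20$, static allocation therefore loses an unbounded factor when $\log(p/\delta)=o(\log h)$. Design-level allocation loses an unbounded factor when $\log(p/\delta)=o(\log v)$. The latter gives a worst-case justification for sampling individual measures, as Zhao et al. (2022) do.

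We can also compare decay rates with an oracle such as their MOCBA-B\*, which computes a static allocation from the true means and reports the observed Pareto set. Give one design the mean $y$ on every measure and all other designs the mean $y+\varepsilon$. By symmetry, $y$ can be chosen so that $\mathrm{kl}(y,y+\varepsilon)=\kappa(\varepsilon)$. Some entry of a dominated design receives at most a fraction $1/((h-1)v)$ of the budget. The selection is wrong if its sample mean falls below that of the Pareto design. By Cramér's theorem, the oracle's decay rate is at most $\kappa(\varepsilon)/((h-1)v)$.

For large $h/p$ and small $\varepsilon$, the rate in Corollary 2 is about $\min\{v,4\}$ times this bound. The comparison depends on the indifference zone: SAC uses $\varepsilon$ in its decisions, while the observed Pareto set does not.

## 6 CONCLUSION

For IZ selection of the Pareto set from separately sampled Bernoulli measures, we have determined the minimax budget to first order under the growth conditions (8). Two configurations set the budget: a Pareto design that differs from dominated designs by $2\varepsilon$ in one measure, and one that differs by $\varepsilon$ in all measures. A single sequential procedure matches both lower bounds. It also gives the zero-one threshold and, as $h/p\to\infty$, the minimax decay rate.

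The result has limits. It is a worst-case statement for a known indifference zone, and SAC does not save samples on easier instances. The lower-order constants are large, and we have not tested the procedure numerically. The leading constant when the Pareto set contains a fixed fraction of the designs remains open, as does an analogue without an indifference zone.
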